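# Confidence ellipsoids and bands for intentionally biased estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study confidence sets that are calibrated with an unbiased normal estimator but centered at a biased normal estimator with a weakly smaller mean squared error matrix. For every ellipsoid in every dimension, recentering preserves coverage at all confidence levels of at least $2\Phi(\sqrt3)-1\approx91.67\%$, and this threshold is sharp. For the Wald ellipsoid in dimension $d$, the exact threshold is $\mathrm P(\chi^2_d\le d+2)$. For uniform confidence bands, recentering can lose coverage at every level. We find the exact worst case over all symmetric convex sets, and show that a nominal $95.5\%$ band always retains $95\%$ coverage.

## 1 Introduction

We study joint confidence sets centered at estimators that accept some bias in return for lower mean squared error (MSE). For a scalar parameter, Kaplan and Liu (2025) proposed moving the usual confidence interval from the unbiased estimator to the biased one, without changing its length. Their Theorem 1 says that, under normality and equal MSE, this raises the coverage probability (CP) at confidence levels of $91.7\%$ or more. The proof is a numerical study of the coverage function, and their Corollary 2 extends the result to lower MSE. They leave open what happens with confidence sets for vectors and uniform bands for functions.

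In this paper, we answer both questions when their MSE condition holds for each linear combination of the parameters. As in the scalar case, the user needs neither the bias nor the covariance matrix of the biased estimator.

Our main result, Theorem 1, extends their theorem from intervals to all ellipsoids, with no increase in the required confidence level. The dimension, the shape of the ellipsoid, and the direction of the bias are arbitrary. The threshold is exactly $2\Phi(\sqrt3)-1$. For the Wald ellipsoid, Theorem 4 gives a necessary and sufficient threshold in each dimension, which tends to $50\%$ as the dimension grows.

Uniform bands behave differently. No confidence level below $100\%$ rules out undercoverage. Theorem 5 gives the exact worst-case CP over all symmetric convex sets and shows that sup-$t$ bands approach it. The loss is small: for $\alpha\le0.1$, using nominal level $1-0.9\alpha$ guarantees coverage $1-\alpha$.

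Besides Kaplan and Liu (2025), the closest results are Gaussian comparison inequalities. Anderson (1955) compares centered normal vectors with ordered covariances on symmetric convex sets. Fogarty (2026) removes the symmetry when the probability is at least one half. Pinelis (2022) bounds the effect of shifting the mean with the covariance fixed. In our problem, a shift of the mean must be offset by a reduction of the covariance. Recentered balls also have a long history for Stein-type estimators (Casella and Hwang, 2012), where the arguments use the form of the estimator. Lin, Bickel, and Ding (2026) construct multivariate confidence sets from a posited bias bound.

The constant $\sqrt3$ is familiar in scalar problems. It governs the curvature of non-coverage as a function of squared bias in Armstrong, Kolesár, and Plagborg-Møller (2022), and it appears in the $t$-test results of Bakirov and Székely (2006). Our contribution is that it suffices for every ellipsoid. We borrow from Székely and Bakirov (2003) the idea of differentiating the distribution of a quadratic form and then locating the mode of a related density. We locate that mode using Ehrhard's (1983) inequality.

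Section 2 gives the setup. Sections 3, 4, and 5 treat general ellipsoids, Wald ellipsoids, and bands. Appendix A proves two univariate inequalities. The only numerical inputs to the proofs are a few values of standard functions, which are listed there.

**Notation and abbreviations.** The standard normal cumulative distribution function (CDF) and density are $\Phi$ and $\phi$, and $Z$ and $W$ are independent standard normal variables. We write $\chi^2_k$ for a chi-squared variable, $f_k$ for its density (zero on the negative axis), and $\chi^2_k(\delta)$ for the version with noncentrality $\delta$. Random terms in a sum are independent. The Euclidean norm is $\|\cdot\|$, $x_+=\max\{x,0\}$, and $A\preceq B$ means that $B-A$ is positive semidefinite. Finally,
$$\alpha_*\equiv\mathrm P(\chi_1^2>3)=2[1-\Phi(\sqrt3)]=0.08326\ldots$$

## 2 Setup

### 2.1 Estimators and distributions

For $\theta\in\mathbb R^d$, let
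$$\hat\theta_1\sim\mathrm N(\theta,\Sigma_1),\qquad\hat\theta_2\sim\mathrm N(\theta+b,\Sigma_2).\tag{1}$$
The covariance matrices may be singular. We assume that the MSE matrix of $\hat\theta_2$ satisfies
$$M\equiv\Sigma_2+bb^\top\preceq\Sigma_1.\tag{2}$$
Equivalently, $\mathrm{MSE}(a^\top\hat\theta_2)\le\mathrm{MSE}(a^\top\hat\theta_1)$ for every $a\in\mathbb R^d$. For $d=1$, this is the setting of Kaplan and Liu (2025).

### 2.2 Confidence sets

Let $K=-K$ be a closed convex set. The confidence set $\hat\theta_j+K$ has coverage probability
$$\mathrm{CP}_j\equiv\mathrm P(\hat\theta_j-\theta\in K).$$
The set $K$ is calibrated so that $\mathrm{CP}_1=1-\alpha\in(0,1)$. An *ellipsoid* is $K=\{x:x^\top Ax\le c\}$ with $A\succeq0$. The *Wald ellipsoid* has $A=\Sigma_1^{-1}$. A *band* is $K=\{x:|x_i|\le w_i\text{ for all }i\}$, and it is a *sup-$t$ band* if the $w_i$ are proportional to the standard errors of $\hat\theta_1$.

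We use two classical inequalities. First, Anderson's (1955) inequality and (2) give
$$\mathrm P\bigl(\mathrm N(0,M)\in K\bigr)\ge\mathrm P\bigl(\mathrm N(0,\Sigma_1)\in K\bigr)=1-\alpha.\tag{3}$$
Second, let $Y$ be a normal vector, and let $B$ and $C$ be convex Borel sets that contain $Y$ with positive probability. Ehrhard's (1983) inequality says that, for $0<t<1$,
$$\Phi^{-1}\bigl(\mathrm P(Y\in tB+(1-t)C)\bigr)\ge t\,\Phi^{-1}\bigl(\mathrm P(Y\in B)\bigr)+(1-t)\,\Phi^{-1}\bigl(\mathrm P(Y\in C)\bigr),\tag{4}$$
where $\Phi^{-1}(1)=\infty$.

### 2.3 Applications

Model (1) is often an asymptotic approximation. It is exact for least squares and ridge regression with a fixed penalty, a fixed full-rank design, and independent $\mathrm N(0,\sigma^2)$ errors. There, (2) holds whenever the penalty is at most $2\sigma^2/\|\theta\|^2$ (Theobald, 1974).

Condition (2) cannot be replaced by a comparison of MSEs coordinate by coordinate. Suppose all coordinates of $\hat\theta_1-\theta$ equal $Z$, while those of $\hat\theta_2-\theta$ are independent standard normal. The coordinate MSEs agree, but the recentered sup-$t$ band has CP only $(1-\alpha)^d$.

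## 3 Coverage probability comparison: ellipsoids

We first compute how CP changes as variance is converted into bias with the MSE matrix held fixed. Multiplying both estimation errors by $A^{1/2}$ preserves (1) and (2), so take $A=I$, and suppose $b\ne0$. The range of $M$ contains $b$ and the range of $\Sigma_2$. Working in that subspace, we may assume that $M$ is positive definite.

For $0\le\tau\le1$, define
$$X_\tau\sim\mathrm N(\sqrt\tau\,b,\;M-\tau bb^\top),\qquad Q_\tau\equiv\|X_\tau\|^2,\qquad F(\tau)\equiv\mathrm P(Q_\tau\le c).\tag{5}$$
Then $F(0)\ge1-\alpha$ by (3), and $F(1)=\mathrm{CP}_2$. The covariance matrix is positive definite for $\tau<1$, so $F$ is continuous on $[0,1)$ and smooth on $(0,1)$. Because the ball is closed, weak convergence gives $F(1)\ge\limsup_{\tau\uparrow1}F(\tau)$.

Fix $\tau\in(0,1)$. Let $Y\sim\mathrm N(0,M-\tau bb^\top)$, let $H_v$ be the CDF of $\|Y+\sqrt v\,b\|^2$, and put $g(t)=H_{t^2}(c)$. The heat equation for the normal density gives
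$$F'(\tau)=\frac{g'(\sqrt\tau)}{2\sqrt\tau}-\frac{g''(\sqrt\tau)}2=-2\tau\,\partial_v^2H_v(c)\big|_{v=\tau}.\tag{6}$$

Let $\sigma_i>0$ be the eigenvalues of $M-\tau bb^\top$, and let $b_i$ be the coordinates of $b$ in an orthonormal eigenbasis. Then $H_v$ is the CDF of $\sum_i\sigma_i\chi_1^2(vb_i^2/\sigma_i)$. For bounded continuous $H$ and $s>0$, define $T_sH(x)=\mathrm E\,H(x-s\chi_2^2)$. Since $\chi^2_2$ is exponential with mean $2$,
$$H-T_sH=2s\,(T_sH)'.\tag{7}$$
A $\chi^2_1(\delta)$ variable is a $\chi_1^2$ plus a Poisson$(\delta/2)$ number of $\chi^2_2$ variables. Hence $\partial_vH_v=\sum_ib_i^2(T_{\sigma_i}H_v-H_v)/(2\sigma_i)$. Applying this twice and using (7),
$$\partial_v^2H_v=\sum_{i,j}b_i^2b_j^2\,(T_{\sigma_i}T_{\sigma_j}H_v)''.$$

Two independent $\chi_2^2$ variables have the joint law of $(U,1-U)\chi_4^2$, where $U$ is independent and uniform on $[0,1]$. Writing $p_{\tau,s}$ for the density of $Q_\tau+s\chi^2_4$, we obtain
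$$F'(\tau)=-2\tau\sum_{i,j}b_i^2b_j^2\int_0^1p'_{\tau,\,u\sigma_i+(1-u)\sigma_j}(c)\,du.\tag{8}$$
Differentiation under this integral is justified because, by (7),
$$4s^2p'_{\tau,s}(c)=\mathrm P(Q_\tau\le c)-2\mathrm P(Q_\tau+s\chi_2^2\le c)+\mathrm P(Q_\tau+s\chi_4^2\le c),\tag{9}$$
which is bounded and continuous.

Thus bias raises coverage whenever all the densities in (8) are decreasing at $c$. One condition on the confidence level ensures this.

**Theorem 1.** *Assume (1) and (2), and let $K=\{x:x^\top Ax\le c\}$ with $A\succeq0$. If*
$$1-\alpha\ge2\Phi(\sqrt3)-1,$$
*then $\mathrm{CP}_2\ge1-\alpha$, with strict inequality when $Ab\ne0$. Conversely, for every $d$ and every lower confidence level, there is an example satisfying (1) and (2), with $A$ positive definite, in which $\mathrm{CP}_2<1-\alpha$.*

*Proof.* If $Ab=0$, the inequality follows from (3). Otherwise, make the reduction above. We claim that, for $0<\tau<1$,
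$$F(\tau)\ge1-\alpha_*\quad\Longrightarrow\quad F'(\tau)>0.\tag{10}$$
Let $0<s\le\max_i\sigma_i$. By Lemma 2 below, $Q_\tau$ has the law of $s(\chi_1^2+R)$ for a variable $R$ to which Lemma 3 applies. Since $\mathrm P(\chi_1^2+R\le c/s)\ge1-\alpha_*$, Lemma 3 gives
$$p'_{\tau,s}(c)=s^{-2}\,\mathrm E f_5'(c/s-R)<0.$$
Now (8) proves (10).

If $F(0)>1-\alpha_*$, then (10) prevents $F$ from falling to $1-\alpha_*$ on $[0,1)$. If $F(0)=1-\alpha_*$, apply this observation with $c+\varepsilon$ in place of $c$ and let $\varepsilon\downarrow0$. In both cases $F\ge1-\alpha_*$ on $[0,1)$, so $F$ is strictly increasing there by (10). Therefore $\mathrm{CP}_2=F(1)>F(0)\ge1-\alpha$.

For the converse, the first paragraph of the proof of Theorem 4 gives a scalar example, with positive variances, at each level below $1-\alpha_*$. For $d>1$, append $d-1$ independent standard normal coordinates to both errors and take $A=\operatorname{diag}(1,\varepsilon,\ldots,\varepsilon)$. As $\varepsilon\downarrow0$, the calibrated $c$ and $\mathrm{CP}_2$ converge to their scalar values. ∎

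Call a random variable $R$ *probit-concave* if $x\mapsto\Phi^{-1}(\mathrm P(R\le x))$ is concave where the probability is positive, with the value $\infty$ allowed. Applying (4) to sublevel sets gives the known fact that convex functions of normal vectors are probit-concave; see, for example, Fernández-Unzueta, Melbourne, and Palafox-Castillo (2025, Lemma 3.1). The property is preserved by positive scaling. It is also preserved by weak limits: pass to the limit at continuity points of the limiting CDF, and then use right-continuity.

**Lemma 2.** *Let $Q=\|X\|^2$, where $X\sim\mathrm N(\beta,\operatorname{diag}(\sigma_1,\ldots,\sigma_d))$, all $\sigma_i>0$, and $\beta\ne0$. For every $0<s\le\max_i\sigma_i$, there is a nonconstant probit-concave $R$ such that $Q$ has the law of $s(\chi_1^2+R)$.*

*Proof.* For $\lambda\ge0$,
$$-\log\mathrm Ee^{-\lambda Q}=\sum_i\left[\int_0^{\sigma_i}\frac{\lambda\,dt}{1+2\lambda t}+\frac{\lambda\beta_i^2}{1+2\lambda\sigma_i}\right].$$
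The corresponding expression for $s\chi_1^2$ is $\int_0^s\lambda(1+2\lambda t)^{-1}dt$. The ratio of the two Laplace transforms is therefore
$$\exp\left(-\int\frac{\lambda}{1+2\lambda t}\,\nu(dt)\right),\tag{11}$$
where $\nu$ is a finite, nonzero, positive measure on $(0,\max_i\sigma_i]$. We show that (11) is the Laplace transform of a probit-concave variable. That variable is nonconstant because the exponent is not linear in $\lambda$.

First let $\nu$ have mass $w$ at a single point $t$. For large $n$, define $a_n>0$ by $e^{-a_n/2}=w/(2tn)$. With independent standard normal $Z_k$ and $W_k$, consider
$$t\sum_{k=1}^n(Z_k^2+W_k^2-a_n)_+ .$$
This is a convex function of a normal vector. By the memoryless property of $\chi_2^2$, its Laplace transform is
$$\left(1-\frac1n\,\frac{w\lambda}{1+2\lambda t}\right)^n,$$
which converges to (11). For finitely supported $\nu$, add independent sums of this form; the total is still a convex function of a normal vector. For general $\nu$, approximate weakly by finitely supported measures. The continuity theorem for Laplace transforms and closure under weak limits finish the proof. ∎

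The next lemma uses the following identities, valid for $x>0$:
$$f_5'(x)=\tfrac16x(3-x)f_1(x),\qquad f_5''(x)=\tfrac1{12}(x^2-6x+3)f_1(x).\tag{12}$$

**Lemma 3.** *Let $R$ be nonconstant and probit-concave. If $\mathrm P(\chi_1^2+R\le c)\ge1-\alpha_*$, then $\mathrm Ef_5'(c-R)<0$.*

*Proof.* We reduce to the case of normal $R$. All integrals are over $x>0$. Put $G(x)=\mathrm P(R\le c-x)$. Then
$$\gamma\equiv\int Gf_1\in[1-\alpha_*,1),\qquad\mathrm Ef_5'(c-R)=\int Gf_5''.$$
For $\sigma>0$, let $G_\sigma(x)=\Phi((c_\sigma-x)/\sigma)$, with $c_\sigma$ chosen so that $\int G_\sigma f_1=\gamma$. As $\sigma\to0$, $G_\sigma$ converges almost everywhere to $G_0(x)=1\{x\le c_0\}$, where $c_0>0$ is the $\gamma$-quantile of $\chi_1^2$. As $\sigma\to\infty$, it converges to the constant $\gamma$.

We have
$$\int xG_0f_1<\int xGf_1<\int x\gamma f_1.$$
The first inequality holds because $(x-c_0)(G-G_0)\ge0$, and $G=G_0$ almost everywhere would make $R$ constant. The second holds because $G$ is nonincreasing and nonconstant, so it is negatively correlated with $x$ under $f_1$. By continuity, some $\sigma\in(0,\infty)$ satisfies
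$$\int(G-G_\sigma)f_1=\int x(G-G_\sigma)f_1=0.\tag{13}$$

We claim that $\int x^2(G-G_\sigma)f_1\le0$. This is clear if $G=G_\sigma$ almost everywhere. Otherwise, $\{x>0:G(x)>G_\sigma(x)\}$ is nonempty by (13), and it is an interval by probit-concavity. Call its endpoints $x_1$ and $x_2$. If $x_2=\infty$, then $(x-x_1)(G-G_\sigma)\ge0$, contradicting (13). So $x_2$ is finite, and $(x-x_1)(x-x_2)(G-G_\sigma)\le0$. Integrating against $f_1$ and using (13) proves the claim.

By (12), (13), and the claim,
$$\mathrm Ef_5'(c-R)\le\int G_\sigma f_5''=\mathrm Ef_5'(c_\sigma-\sigma W).$$
Since $\mathrm P(\chi_1^2+\sigma W\le c_\sigma)=\gamma\ge1-\alpha_*$, the right side is negative by Lemma 7 in Appendix A. ∎

## 4 Coverage probability comparison: Wald ellipsoids

The examples that make Theorem 1 sharp are dominated by a single coordinate. The Wald ellipsoid weights all standardized coordinates equally, and this lowers the threshold.

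**Theorem 4.** *Assume (1) with $\Sigma_1$ positive definite, and let $K$ be the Wald ellipsoid. Then $\mathrm{CP}_2\ge1-\alpha$ for all $(b,\Sigma_2)$ satisfying (2) if and only if $1-\alpha\ge\mathrm P(\chi_d^2\le d+2)$.*

*Proof.* Standardize so that $\Sigma_1=A=I$. The stated condition is then $c\ge d+2$. Use the path (5) with $M=I$ and a unit vector in place of $b$. By rotation invariance, $F(\tau)$ equals $\mathrm{CP}_2$ in every equal-MSE model whose bias has squared norm $\tau$. With $s=1-\tau$, (8) becomes
$$F'(\tau)=-2\tau p'(c),$$
where $p=p_{\tau,s}$ is the density of $s\chi_5^2(\tau/s)+\chi^2_{d-1}$, with $\chi_0^2=0$. By (9), $p'(c)\to f_{d+4}'(c)$ as $\tau\downarrow0$. This limit is positive if $c<d+2$. In that case $F(\tau)<F(0)=1-\alpha$ for small $\tau>0$, which proves necessity.

For sufficiency, first note that $p$ is unimodal. Indeed, a noncentral $\chi_5^2$ density is log-concave (see Yu, 2011, Theorem 1), and convolving a log-concave density with a unimodal law gives a unimodal density (Ibragimov, 1956). The Laplace transform of $p$ is
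$$L(\lambda)=(1+2\lambda)^{-(d-1)/2}(1+2s\lambda)^{-5/2}\exp\left(-\frac{\tau\lambda}{1+2s\lambda}\right),$$
so
$$-(1+2s\lambda)L'(\lambda)=L(\lambda)\left[(d-1)\left(s+\frac\tau{1+2\lambda}\right)+5s+\frac\tau{1+2s\lambda}\right].$$
The bracket is the Laplace transform of a positive measure $\mu$ on $[0,\infty)$ with total mass $d+4s$. Inverting the transforms,
$$(c+2s)p(c)+2sc\,p'(c)=\int p(c-y)\,\mu(dy).$$
If $p'(c)>0$, unimodality bounds the right side by $(d+4s)p(c)$, which forces $c<d+2s$. Hence $c\ge d+2$ implies $F'\ge0$ on $(0,1)$. This proves sufficiency when $M=I$.

For $M\preceq I$, we use the above-the-median comparison of Fogarty (2026), including a proof to cover singular $\Sigma_2$. Let $\xi\sim\mathrm N(0,I-M)$ and $H(y)=\mathrm P(\hat\theta_2-\theta+y\in K)$. The equal-MSE case gives $\mathrm EH(\xi)\ge1-\alpha$, and $1-\alpha>1/2$ because the median of $\chi^2_d$ is below $d$.

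Suppose $H(y)+H(-y)>1$, and put $a_\pm=\Phi^{-1}(H(\pm y))$. Then $a_++a_->0$. For $a>0$, the function $\Phi(a+u)+\Phi(a-u)$ decreases in $|u|$. Together with (4), this gives
$$\frac{H(y)+H(-y)}2\le\Phi\left(\frac{a_++a_-}2\right)\le H(0).$$
Since $\xi$ is symmetric, $\mathrm EH(\xi)\le\max\{1/2,H(0)\}$. Therefore $\mathrm{CP}_2=H(0)\ge1-\alpha$. ∎

The thresholds for $d=1,2,3,5,10$ are approximately $91.7\%$, $86.5\%$, $82.8\%$, $77.9\%$, and $71.5\%$. They tend to $50\%$ by the central limit theorem.

## 5 Worst-case coverage probability: bands and convex sets

For intuition, suppose all coordinates of the unbiased estimator share an error component $mZ$. Replacing it by the constant bias $m$ leaves the MSE matrix unchanged. For a band, however, this component can contribute $m|Z|$ to the largest absolute error, and $\mathrm E|Z|<1$. The constant bias is then more costly on average. This example turns out to be the worst case.

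Let $q_m(\gamma)$ be the $\gamma$-quantile of $W+m(|Z|-1)$, whose CDF is
$$J(q,m)\equiv\mathrm E\,\Phi\bigl(q-m(|Z|-1)\bigr).$$
Define the nondecreasing function
$$\underline{\mathrm{CP}}(\gamma)\equiv\inf_{m\ge0}\Phi\bigl(q_m(\gamma)\bigr).$$
We will use
$$J(q,0)=\Phi(q),\qquad\partial_mJ(q,0)=\phi(q)\bigl(1-\sqrt{2/\pi}\bigr)>0,\qquad\lim_{m\to\infty}J(q,m)=\mathrm P(|Z|\le1).\tag{14}$$

**Theorem 5.** *Assume (1) and (2).*

*(a) For every $d$ and every closed symmetric convex $K$, $\mathrm{CP}_2\ge\underline{\mathrm{CP}}(1-\alpha)$.*

*(b) The infimum of $\mathrm{CP}_2$ over sup-$t$ bands, over all dimensions and all models with $M=\Sigma_1$, equals $\underline{\mathrm{CP}}(1-\alpha)$. This is strictly below $1-\alpha$ for every $\alpha\in(0,1)$.*

*(c) If $0<\alpha\le0.1$, then $\underline{\mathrm{CP}}(1-0.9\alpha)\ge1-\alpha$.*

*Proof.* (a) Let $Y\sim\mathrm N(0,\Sigma_2)$ and $H(u)=\mathrm P(ub+Y\in K)$. Then $H(1)=\mathrm{CP}_2$, and $\mathrm EH(Z)\ge1-\alpha$ by (3). The function $H$ is even, and it is upper semicontinuous because $K$ is closed. Hence
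$$C=\{(u,w)\in\mathbb R^2:\Phi(w)\le H(u)\}$$
is nonempty, closed, and symmetric in $u$. It is convex by (4).

If $H(1)=1$, there is nothing to prove. Otherwise, take any $q$ with $\Phi(q)>H(1)$, and strictly separate $(1,q)$ from $C$. Since $C$ is symmetric in $u$ and unbounded below in $w$, there are $a_1,a_2\ge0$ and $r$ such that
$$a_1|u|+a_2w\le r<a_1+a_2q\qquad\text{for all }(u,w)\in C.$$
If $a_2>0$, put $m=a_1/a_2$. Then $H(u)\le\Phi(q-m(|u|-1))$ for all $u$, so $1-\alpha\le J(q,m)$. If $a_2=0$, then $H$ vanishes outside $\{|u|\le r/a_1\}$, where $r/a_1<1$. Thus $1-\alpha<\mathrm P(|Z|\le1)$, and (14) gives $1-\alpha\le J(q,m)$ for large $m$.

In both cases $q\ge q_m(1-\alpha)$ for some $m$, so $\Phi(q)\ge\underline{\mathrm{CP}}(1-\alpha)$. Now let $\Phi(q)\downarrow H(1)$.

(b) Fix $m\ge0$, and let $Y\sim\mathrm N(0,I_n)$ be independent of $Z$. Choose a finite symmetric set $\mathcal T_n$ of unit vectors with $\max_{t\in\mathcal T_n}t^\top y\ge(1-1/n)\|y\|$ for all $y\in\mathbb R^n$. Index the coordinates of $\theta$ by $\mathcal T_n$, and set
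$$\hat\theta_1(t)-\theta(t)=mZ+\sqrt2\,t^\top Y,\qquad\hat\theta_2(t)-\theta(t)=m+\sqrt2\,t^\top Y.$$
Then $M=\Sigma_1$. The standard errors of $\hat\theta_1$ are all equal, so the sup-$t$ band has a constant half-width $c_n$.

With $N_n=\sqrt2\max_{t\in\mathcal T_n}t^\top Y$, the largest absolute errors of the two estimators are $m|Z|+N_n$ and $m+N_n$. By the central limit theorem, $N_n-\sqrt{2n}$ converges in law to $W$. Hence $c_n-\sqrt{2n}\to m+q_m(1-\alpha)$, and $\mathrm{CP}_2\to\Phi(q_m(1-\alpha))$. Together with (a), this identifies the infimum. By (14), $q_m(1-\alpha)<\Phi^{-1}(1-\alpha)$ for small $m>0$, so the infimum is below $1-\alpha$.

(c) Put $q=\Phi^{-1}(1-\alpha)>1.28$. Lemma 8 in Appendix A gives $J(q,m)\le1-0.9\alpha$ for every $m$. Thus $q_m(1-0.9\alpha)\ge q$ for every $m$. ∎

For example, a recentered band with nominal level $95\%$ has CP above $94.4\%$, and one with nominal level $95.5\%$ has CP at least $95\%$. Because the bounds do not depend on $d$, they carry over to function-valued parameters.

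**Corollary 6.** *Let the errors $\hat\theta_1-\theta$ and $\hat\theta_2-\theta$ be Gaussian, the first with mean zero.*

*(a) Suppose they lie in a separable Hilbert space and every finite-dimensional projection satisfies (2). If a ball of fixed radius centered at $\hat\theta_1$ has CP $1-\alpha\ge1-\alpha_*$, then the ball of the same radius centered at $\hat\theta_2$ has CP at least $1-\alpha$.*

*(b) Suppose they are processes on a countable index set and every finite restriction satisfies (2). If the band $\hat\theta_1(t)\pm w(t)$ has uniform CP $1-\alpha$, then $\hat\theta_2(t)\pm w(t)$ has uniform CP at least $\underline{\mathrm{CP}}(1-\alpha)$. The same holds on a separable metric space when the error paths and $w$ are continuous.*

*Proof.* The lower bounds in Theorems 1 and 5(a) use only $\mathrm{CP}_1\ge1-\alpha$. Apply them to the first $n$ coordinates in an orthonormal basis, or to the first $n$ indices. The resulting coverage events decrease to the full coverage event. In the continuous case, use a countable dense set of indices. ∎

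## 6 Conclusion

When a biased normal estimator has a weakly smaller MSE matrix than an unbiased one, any $95\%$ or $99\%$ confidence ellipsoid can be recentered at it without adjustment. For a uniform band, we recommend first multiplying the nominal error rate by $0.9$. Neither procedure requires estimating the bias.

All of these results rely on normality. The question of Kaplan and Liu (2025) about averaging estimators with random weights is not addressed here. It would also be useful to find the worst-case coverage of bands in a fixed dimension.

## A Additional results and proofs

**Lemma 7.** *Let $\sigma>0$ and $c\in\mathbb R$. If $\mathrm Ef_5'(c-\sigma W)\ge0$, then $\mathrm P(\chi_1^2+\sigma W>c)>\alpha_*$.*

*Proof.* **Step 1: $c<\bar c\equiv\min\{5,\,3+\sigma^2/3\}$.** Let $X$ have density
$$\pi(x)\propto x^{3/2}\exp\left(-\frac x2-\frac{(x-c)^2}{2\sigma^2}\right),\qquad x>0.$$
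Integration by parts shows that $\mathrm Ef_5'(c-\sigma W)$ is a positive multiple of $\mathrm EX-c$, so $\mathrm EX\ge c$. The identity $\int_0^\infty(x\pi(x))'\,dx=0$ gives
$$5-\mathrm EX=\frac2{\sigma^2}\bigl[\operatorname{Var}(X)+\mathrm EX\,(\mathrm EX-c)\bigr]>0.$$
Hence $c<5$.

Next put $\kappa=(c-3)/\sigma^2$. Using (12) and pairing the points $3-y$ and $3+y$, we find that $\mathrm Ef_5'(c-\sigma W)$ is a positive multiple of
$$\int_0^\infty y\left[\sqrt{(3-y)_+}\;e^{(1/2-\kappa)y}-\sqrt{3+y}\;e^{-(1/2-\kappa)y}\right]e^{-y^2/(2\sigma^2)}\,dy.$$
If $\kappa\ge1/3$, the bracket is negative for all $y>0$, because
$$\frac{3+y}{3-y}>e^{2y/3}\qquad(0<y<3).\tag{15}$$
Therefore $\kappa<1/3$.

**Step 2: an auxiliary distribution.** By (12), the function
$$h(x)\equiv f_1(x)+2f_5''(x)=\tfrac16(x-3)^2f_1(x)$$
is a probability density on $(0,\infty)$. Its logarithmic derivative is $(3+6x-x^2)/[2x(x-3)]$. So $h$ decreases on $(0,3]$, increases on $[3,6]$, and decreases on $[7,\infty)$.

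Let $V$ have density $h$, with survival function
$$S(x)=\mathrm P(\chi_1^2>x)-2f_5'(x).$$
Note that $S(3)=\alpha_*$. By the hypothesis and Step 1,
$$\mathrm P(\chi_1^2+\sigma W>c)\ge\mathrm ES(c-\sigma W)\ge\mathrm ES(\bar c-\sigma W).$$
It remains to prove that $\Delta(\sigma)\equiv\mathrm ES(\bar c-\sigma W)-\alpha_*$ is positive.

**Step 3: reduction to $\sigma^2=6$.** For $\sigma^2\le6$, we have $\bar c=3+\sigma^2/3$. Then $\Delta(\sigma)$ is a positive multiple of $\int_0^\infty k_1(y)e^{-y^2/(2\sigma^2)}dy$, where
$$k_1(y)=e^{-y/3}\int_0^yh(3-u)\,du-e^{y/3}\int_0^yh(3+u)\,du.$$
By (15), $h(3-u)>e^{4u/3}h(3+u)$ for $0<u<3$. For $0<y\le3$, the density proportional to $h(3+u)$ on $[0,y]$ is increasing, so its mean is at least $y/2$. Jensen's inequality then gives $k_1(y)>0$. On $[3,\infty)$, the first integral is constant, so $k_1$ decreases to $-\infty$. Thus $k_1$ changes sign once, from positive to negative.

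For $\sigma^2\ge6$, we have $\bar c=5$. Then $\Delta(\sigma)$ is a positive multiple of $\int_0^\infty k_2(y)e^{-y^2/(2\sigma^2)}dy$, where
$$k_2(y)=S(5-y)+S(5+y)-2\alpha_*.$$
This function is negative on $[0,2]$ and positive on $[5,\infty)$. It is convex on $[2,5]$, since $k_2'(y)=h(5-y)-h(5+y)$ increases there. Thus $k_2$ changes sign once, from negative to positive.

In either case, let $y_0$ be the point where $k_i$ changes sign, and let $w(y)=\exp\{y^2/12-y^2/(2\sigma^2)\}$. This weight is nonincreasing in the first case and nondecreasing in the second. Hence $k_i(y)[w(y)-w(y_0)]\ge0$, and
$$\int_0^\infty k_i(y)e^{-y^2/(2\sigma^2)}\,dy\ge w(y_0)\int_0^\infty k_i(y)e^{-y^2/12}\,dy.$$
So it suffices to show that $\Delta(\sqrt6)>0$.

**Step 4: the case $\sigma^2=6$.** Put $\psi(x)=\Phi((x-5)/\sqrt6)$, so that $\Delta(\sqrt6)=\mathrm E\psi(V)-\alpha_*$. On $[0,3]$, $\psi$ is convex, with $\psi(0)=0.0206\ldots$ and $\psi'(0)=0.0202\ldots$. Thus $\psi(x)\ge0.02(1+x)$ there.

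The function $xh(x)-f_5(x)$ is the derivative of $x^2(3-x)f_1(x)/3$. Hence $\mathrm E[V1\{V\le3\}]=\mathrm P(\chi_5^2\le3)=0.3000\ldots$, and
$$\mathrm E[\psi(V)1\{V\le3\}]\ge0.02\,(0.91+0.29)=0.024.$$

For $x>0$, we have $S(x)=2[1-\Phi(\sqrt x)]+\frac13(x-3)\sqrt x\,\phi(\sqrt x)$. The following values are rounded down.

| $x$ | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|
| $S(x)$ | 0.081 | 0.074 | 0.062 | 0.050 | 0.039 | 0.029 |
| $\psi(x)$ | 0.34 | 0.50 | 0.65 | 0.79 | 0.88 | 0.94 |

Bounding the increasing function $\psi$ below by the corresponding step function,
$$\begin{aligned}\mathrm E[\psi(V)1\{V>3\}]\ge{}&0.34(0.081)+0.16(0.074)+0.15(0.062)\\&+0.14(0.050)+0.09(0.039)+0.06(0.029)=0.06093.\end{aligned}$$
Therefore $\mathrm E\psi(V)\ge0.08493>\alpha_*$. ∎

**Lemma 8.** *For all $q\ge1.28$ and $m\ge0$, $1-J(q,m)\ge0.9\,[1-\Phi(q)]$.*

*Proof.* Let $\Psi(q)=\sup_{m\ge0}J(q,m)$. This function is Lipschitz and tends to $1$ as $q\to\infty$. By integration over $[q,\infty)$, it suffices to show that $\Psi'(q)\ge0.9\,\phi(q)$ at each $q\ge1.28$ where $\Psi$ is differentiable.

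Fix such a $q$. Since $\Phi(q)>\mathrm P(|Z|\le1)$, (14) shows that the supremum is attained at some $m\in(0,\infty)$. At this $m$, we have $\partial_mJ=0$ and $\Psi'(q)=\partial_qJ$. Define
$$r=\sqrt{1+m^2},\qquad a=\frac{m(q+m)}r,\qquad\ell(a)=\frac{\phi(a)}{\Phi(a)},\qquad\Lambda(a)=a+\ell(a).$$
Here $\Lambda(a)$ is the mean of a $\mathrm N(a,1)$ variable conditioned to be positive. Its derivative is $\Lambda'=1-\ell\Lambda$. By Sampford (1953), $0<\Lambda'<1$ and $\Lambda'$ is increasing.

Completing the square gives
$$\phi(q+m-mx)\,\phi(x)=\phi(a/m)\,\phi(rx-a).\tag{16}$$
Therefore $\partial_qJ=2\phi(a/m)\Phi(a)/r$ and $\partial_mJ=[1-\Lambda(a)/r]\,\partial_qJ$. The first-order condition is thus $\Lambda(a)=r$. It implies $mq=a\Lambda-\Lambda^2+1=\Lambda'$, so
$$\Lambda(a)^2=1+\Lambda'(a)^2/q^2.\tag{17}$$
Setting $x=1$ in (16) also gives
$$\frac{\Psi'(q)}{\phi(q)}=\frac{2\Phi(a)\,e^{(\ell(a)^2-1)/2}}{\Lambda(a)}\equiv\rho(a).$$
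The function $\rho$ is decreasing, because $(\log\rho)'=-(\Lambda')^2/\Lambda$.

We bound $a$ by applying (17) three times, using $q\ge1.28$.

1. From $\Lambda'<1$, we get $\Lambda(a)<1.27<\Lambda(1)=1.287\ldots$, so $a<1$.
2. From $\Lambda'(1)<0.63$, we get $\Lambda(a)<1.12<\Lambda(0.8)=1.167\ldots$, so $a<0.8$.
3. From $\Lambda'(0.8)<0.58$, we get $\Lambda(a)<1.10<\Lambda(0.7)=1.111\ldots$, so $a<0.7$.

Finally, $\Phi(0.7)=0.758036\ldots$ and $\ell(0.7)=0.411924\ldots$ give $\rho(a)>\rho(0.7)=0.9002\ldots>0.9$. ∎
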